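# A SHORT PROOF OF SCENARIO REDUCTION FOR THE ROBUST VEHICLE ROUTING PROBLEM WITH TIME WINDOWS

Claude

*Autonomous unpublished manuscript*

KEYWORDS: robust programming with recourse; scenario reduction; uncertainty polytope; vehicle routing; time windows.

ABSTRACT: This paper gives a short proof of the scenario reduction theorem of Agra, Christiansen, Figueiredo, Hvattum, Poss and Requejo for vehicle routing with time windows and uncertain travel times. The theorem says that the extreme points of the uncertainty polytope can be replaced by any finite set that lists, vehicle by vehicle, the extreme points of its projections. The original proof converts schedules for one scenario set into schedules for the other. We eliminate the schedules instead. The theorem then reduces to the fact that a linear function attains its maximum over a polytope at an extreme point. We use the usual depot conventions: no arc enters the origin or leaves the destination, and the travel times of idle vehicles are not added together. For the budget polytope with an integer budget, the same argument gives an equivalent scenario set indexed by subsets of nodes rather than arcs.

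## 1. Introduction

This paper simplifies the proof of a result on the *vehicle routing problem with time windows* (VRPTW) under uncertain travel times. Routes are chosen first, and they must admit a schedule for every vector of travel times in a polytope $\mathcal T$. Motivated by delays at sea, Agra et al. [2] formulate this problem with one copy of the schedule variables for each extreme point of $\mathcal T$.

Their central structural result, which we call the scenario reduction theorem, is [2, Proposition 4] (all numbering refers to the preprint). Let $\mathcal T^k$ be the projection of $\mathcal T$ on the travel times of vehicle $k$. The theorem replaces $\operatorname{ext}(\mathcal T)$ with any finite set whose projections are the sets $\operatorname{ext}(\mathcal T^k)$. The polytope need not be a product, and the new scenarios need not belong to it.

The proof in [2, Appendix A] is the only one we know. It starts from two inclusions relating projections and extreme points, and treats the two implications separately. For each scenario and vehicle, it selects either a matching scenario or a vector of convex multipliers. It then joins the resulting partial schedules along a partition of the nodes, and leaves both feasibility checks to the reader.

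Our proof never passes from one scenario's schedule to another's. A schedule exists exactly when certain inequalities hold, each linear in the travel times of a single vehicle. Both implications then follow from one equality between maxima. The selections, the multipliers and the joining of schedules all disappear. The whole argument consists of Lemma 1 and the proof of Proposition 1.

The ingredients are known. For a single path, the inequalities appear as (17) in [2], where they are attributed to Chardy and Klopfenstein [7]. They are used in [2] for domination and, after maximization over $\mathcal T^k$, for separation, but not for the reduction theorem. We prove them with the classical longest-path potential, see [9, Chapter 8]. That a static robust program sees its uncertainty set one constraint at a time goes back to Ben-Tal and Nemirovski [3]. Elimination of recourse variables is developed as a proof technique in [10] and [5], and the latter applies it to uncertainty sets that are products of blocks. Our contribution is to observe that these ideas settle the theorem directly. Other work on the robust VRPTW concerns formulations and algorithms, see [1, 8] and the recent separation algorithm for compact convex uncertainty sets in [6].

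The next section states the model and its depot conventions, and eliminates the schedule variables. Section 3 proves the theorem and then treats the budget polytope. Section 4 concludes. Appendix A explains why a convention on idle vehicles is needed.

## 2. The vehicle routing problem with time windows

Let $G=(N,A)$ be a directed graph with an origin $o$, a destination $d$ and customers $N^*=N\setminus\{o,d\}$. No arc enters $o$ or leaves $d$. Each node $i\in N$ has a time window $[a_i,b_i]$, and $K$ is a nonempty finite set of vehicles. A *scenario* is a vector $t\in\mathbb R^{|A||K|}$ of travel times $t^k_{ij}$, and $t^k\in\mathbb R^{|A|}$ is its part for vehicle $k$. Costs play no role in what follows.

**2.1. Resource inequalities.** The binary variable $x^k_{ij}$ equals one when vehicle $k$ uses arc $(i,j)$. It is fixed to zero if that arc is not available to $k$. The variable $y_i$ is the time of service at $i$. For one scenario, the constraints of [2] are

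$$\sum_{k\in K}\ \sum_{j:(i,j)\in A}x^k_{ij}=1,\qquad i\in N^*, \tag{1}$$

$$\sum_{j:(j,i)\in A}x^k_{ji}-\sum_{j:(i,j)\in A}x^k_{ij}=\begin{cases}-1&i=o\\ 1&i=d\\ 0&i\in N^*\end{cases},\qquad i\in N,\ k\in K, \tag{2}$$

$$a_i\le y_i\le b_i,\qquad i\in N, \tag{3}$$

$$y_i-y_j+\sum_{k\in K}\max\{b_i+t^k_{ij}-a_j,\,0\}\,x^k_{ij}\le b_i-a_j,\qquad (i,j)\in A. \tag{4}$$

We call a binary solution $x$ of (1)–(2) a *routing*, and a solution $y$ of (3)–(4) a *schedule* for $(x,t)$.

In a routing, each customer is entered once and left once, by the same vehicle. Hence the only arc that two vehicles can share is $(o,d)$, which represents staying idle. If this arc is present, we write (4) for it once per vehicle, keeping only that vehicle's term. Appendix A treats the alternative of keeping the whole sum.

**2.2. Walk inequalities.** Fix a routing $x$. A *walk of vehicle $k$* is a sequence $p=(i_0,\dots,i_m)$, with $m\ge0$, such that $x^k_{i_{l-1}i_l}=1$ for $l=1,\dots,m$. In particular, a single node is a walk of every vehicle. For $u\in\mathbb R^{|A|}$, put

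$$u(p)=\sum_{l=1}^m u_{i_{l-1}i_l}.$$

We allow repeated nodes because (1)–(2) do not exclude subtours.

**Lemma 1.** *Let $x$ be a routing and $t$ a scenario. A schedule for $(x,t)$ exists if and only if, for every $k\in K$ and every walk $p$ of vehicle $k$ from a node $i$ to a node $j$,*

$$a_i+t^k(p)\le b_j. \tag{5}$$

*Proof:* Each constraint (4) contains at most one nonzero $x^k_{ij}$, and (3) already gives $y_i-y_j\le b_i-a_j$. So, in the presence of (3), constraints (4) are equivalent to

$$y_i+t^k_{ij}\le y_j\qquad\text{whenever }x^k_{ij}=1. \tag{6}$$

If $y$ is a schedule, adding (6) along $p$ gives $a_i+t^k(p)\le y_i+t^k(p)\le y_j\le b_j$.

Conversely, assume (5) and define

$$y_j=\sup\{a_i+t^k(p):\ k\in K,\ i\in N,\ p\text{ is a walk of vehicle }k\text{ from }i\text{ to }j\}.$$

The one-node walk gives $y_j\ge a_j$, and (5) gives $y_j\le b_j$. Suppose that $x^k_{jh}=1$. Then $j$ is the origin or a customer of $k$, so no other vehicle enters $j$. Every walk in the definition of $y_j$ is therefore a walk of vehicle $k$, and remains one when $h$ is appended. Taking the supremum gives $y_j+t^k_{jh}\le y_h$, which is (6). ∎

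## 3. The robust VRPTW

For a set $\mathcal S$ of scenarios, write $\mathcal S^k=\{t^k:t\in\mathcal S\}$. Formulation $(\mathcal S\text{-}RI)$ consists of (1)–(2) and, for each $t\in\mathcal S$, a copy of (3)–(4) with its own variables $y(t)$. We say that a binary vector $x$ is *feasible for $\mathcal S$* if some $y$ makes $(x,y)$ feasible for $(\mathcal S\text{-}RI)$. Equivalently, $x$ is a routing and $(x,t)$ has a schedule for every $t\in\mathcal S$.

**3.1. Reduction for a general polytope.** The following statement is [2, Proposition 4], for the model of Section 2.

**Proposition 1.** *Let $\mathcal T\subset\mathbb R^{|A||K|}$ be a nonempty polytope, and let $\mathcal S\subset\mathbb R^{|A||K|}$ be a finite set with $\mathcal S^k=\operatorname{ext}(\mathcal T^k)$ for each $k\in K$. A vector $x\in\{0,1\}^{|A||K|}$ is feasible for $\operatorname{ext}(\mathcal T)$ if and only if it is feasible for $\mathcal S$.*

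*Proof:* We may assume that $x$ is a routing. By Lemma 1, its feasibility for a finite scenario set depends only on the maxima of $t^k(p)$ over that set, where $k\in K$ and $p$ is a walk of vehicle $k$. A linear function attains its maximum over each of the polytopes $\mathcal T$ and $\mathcal T^k$ at an extreme point. Hence

$$\max_{t\in\operatorname{ext}(\mathcal T)}t^k(p)=\max_{u\in\mathcal T^k}u(p)=\max_{u\in\operatorname{ext}(\mathcal T^k)}u(p)=\max_{t\in\mathcal S}t^k(p).\qquad ∎$$

To recover the diagonal set of [2], let $m=\max_k|\operatorname{ext}(\mathcal T^k)|$ and list each $\operatorname{ext}(\mathcal T^k)$ as $u^k_1,\dots,u^k_m$, with repetitions if necessary. The $m$ scenarios $(u^k_r)_{k\in K}$, $r=1,\dots,m$, satisfy the hypothesis of Proposition 1.

The proof also applies, with suprema in place of maxima, to any two nonempty scenario sets $\mathcal U$ and $\mathcal V$ such that $\operatorname{conv}(\mathcal U^k)=\operatorname{conv}(\mathcal V^k)$ for each $k$. In particular, feasibility for $\operatorname{ext}(\mathcal T)$ is the same as feasibility for $\mathcal T$.

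**3.2. Reduction for the budget polytope.** Since only the maxima along walks matter, we can go further for the polytope of Bertsimas and Sim [4]. Given nominal times $\bar t$, delays $\hat t\ge0$ and an integer $\Gamma\ge0$, let $\mathcal T_\Gamma=\prod_{k\in K}\mathcal T^k_\Gamma$, where

$$\mathcal T^k_\Gamma=\Big\{(\bar t^k_{ij}+\delta_{ij}\hat t^k_{ij})_{(i,j)\in A}:\ \delta\in[0,1]^{|A|},\ \sum_{(i,j)\in A}\delta_{ij}\le\Gamma\Big\}.$$

For $Q\subseteq N\setminus\{d\}$, let $t_Q$ be the scenario in which every arc leaving a node of $Q$ is fully delayed for every vehicle, and all other times are nominal. This scenario usually lies outside $\mathcal T_\Gamma$. Put $\gamma=\min(\Gamma,|N|-1)$.

**Proposition 2.** *A binary vector $x$ is feasible for $\operatorname{ext}(\mathcal T_\Gamma)$ if and only if it is feasible for $\{t_Q:\ Q\subseteq N\setminus\{d\},\ |Q|=\gamma\}$.*

*Proof:* We may assume that $x$ is a routing. Let $p$ be a walk of vehicle $k$. By (1)–(2), this vehicle uses at most one arc leaving each node. For $i\in N\setminus\{d\}$, put $w_i=r\,\hat t^k_{ij}$ if $p$ traverses an arc $(i,j)$ exactly $r\ge1$ times, and $w_i=0$ if $p$ never leaves $i$.

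The maximum of $t^k(p)$ over $\operatorname{ext}(\mathcal T_\Gamma)$ is $\bar t^k(p)$ plus the sum of the $\gamma$ largest $w_i$. Since $t^k_Q(p)=\bar t^k(p)+\sum_{i\in Q}w_i$, the maximum over $Q$ is the same. Lemma 1 completes the proof. ∎

Thus $\binom{|N|-1}{\gamma}$ scenarios suffice. The reductions in [2, Section 4.1.2] leave a number between $\binom{|N|}{\Gamma}$ and $\binom{|A|}{\Gamma}$. For an instance with 20 cargoes, 3 ships and $\Gamma=2$, [2] reports $2.96\times10^4$ remaining scenarios, while Proposition 2 needs at most $\binom{21}{2}=210$. We have not tested the effect on solution times.

## 4. Conclusion

Once the schedule variables are eliminated, each remaining constraint is linear in the travel times of one vehicle. The scenario reduction theorem of [2] follows by maximizing that linear function. The proof covers arbitrary polytopes and all binary solutions of the flow constraints, including those with subtours. It also explains why, under an integer budget, delays can be indexed by nodes.

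## Appendix A. Idle vehicles

Suppose that $(o,d)\in A$ and that (4) is imposed on this arc as a single constraint, summed over all vehicles. The travel times of idle vehicles are then added together. This does not model the routing problem, and it can make the reduction theorem false.

**Example 1.** Take two vehicles and the single arc $(o,d)$, with windows $[0,0]$ at $o$ and $[0,1]$ at $d$. The summed constraint admits a schedule for $t\ge0$ exactly when $t^1_{od}+t^2_{od}\le1$. Let $\mathcal T$ be the segment from $(1,0)$ to $(0,1)$, and let $\mathcal S=\{(0,0),(1,1)\}$. Then $\mathcal S^k=\operatorname{ext}(\mathcal T^k)$ for both vehicles, but the unique routing is feasible for $\operatorname{ext}(\mathcal T)$ and not for $\mathcal S$.

Such a failure requires both several idle vehicles and uncertain times on the idle arc.

**Proposition 3.** *With the summed constraint on $(o,d)$, the conclusion of Proposition 1 holds for $x$ if at most one vehicle uses $(o,d)$, or if every $t^k_{od}$ is constant on $\mathcal T$.*

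*Proof:* If at most one vehicle uses $(o,d)$, the two versions of (4) are equivalent under (3).

Otherwise, each $t^k_{od}$ is constant on $\mathcal T$, and has the same value on $\mathcal S$ because $\mathcal S^k\subseteq\mathcal T^k$. The summed constraint then reads $y_o+c\le y_d$, with $c$ independent of the scenario. Replace every $t^k_{od}$ by $c$ in both $\mathcal T$ and $\mathcal S$. This translation preserves the hypothesis of Proposition 1, which places no sign restriction on travel times. By (6), the separate constraints on $(o,d)$ for the new data reduce to the same inequality $y_o+c\le y_d$. Proposition 1 now applies. ∎
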